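# Detecting Novel Classes in Polynomial Time When Only Halfspace Events Are Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which assumptions on distribution shift allow a novel class to be detected efficiently. Statistically, it is enough to control the shift on events that belong to the hypothesis class and were rare in past data. We ask whether either restriction survives the requirement of polynomial running time, and answer both questions for halfspaces.

The first restriction survives. If no halfspace becomes more than $1+\kappa$ times as likely under the shift, a polynomial-time algorithm detects a linearly separable novel class of proportion $\alpha$ with error $(1-\alpha)\kappa+\varepsilon$. The density ratio may be exponentially large, and neither $\alpha$ nor $\kappa$ needs to be known.

The second does not survive for statistical query algorithms. We construct problems where every rare halfspace keeps its probability up to a factor $1\pm d^{-c}$, for any fixed $c$, yet these algorithms cannot efficiently improve on flagging nothing. The same problems show that they cannot improve the term $(1-\alpha)\kappa$ by any constant factor.

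## 1 INTRODUCTION

A hospital that looks for a new subgroup of patients must compare current records with past ones, although the familiar patients have changed as well. Some assumption has to separate this background shift from the arrival of something new.

The paper *Discovering Novel Subgroups Under Distribution Shift With Constrained Learning* [Anonymous, 2023; see also Wald and Saria, 2023] proposes an economical one, called Scarcity-of-Unicorns. It constrains only events in the hypothesis class $\mathcal H$, and among those only the rare ones. Under this assumption, a rule that flags as many new points as possible while sparing the old ones has small error. The guarantee presumes that this nonconvex problem can be solved.

Known distribution-free polynomial-time methods need much more, namely a bound on the shift of every measurable event. In high dimension, even shrinking the population slightly towards its center makes that bound useless. Our goal is to determine how much of this stronger assumption efficient detection needs. We make the following contributions:

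- We give a polynomial-time algorithm for halfspaces that needs the shift to be bounded on halfspaces only (Theorem 3.3). It returns a halfspace, and its guarantee is deterministic once the sample is fixed (Theorem 4.1). To our knowledge, this is the first efficient distribution-free guarantee under such an assumption.
- We prove a statistical query lower bound for problems whose shift is essentially confined to common halfspaces (Theorem 5.1). Thus the shifts that the statistical theory allows us to ignore can, by themselves, make detection intractable.

## 2 PROBLEM SETTING

We observe a source sample $S$ from $P_{\mathcal S}$ and a target sample $T$ from

$$P_{\mathcal T}=(1-\alpha)P_{\mathcal T,0}+\alpha P_{\mathcal T,1}.$$

Each consists of $n\ge2$ independent points of $\mathbb R^d$, counted with multiplicity. Here $P_{\mathcal T,0}$ is the shifted background and $P_{\mathcal T,1}$ is the novel class. The corresponding split $T=T_0\cup T_1$ is hidden.

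We identify a classifier with the set it flags. Its risk is

$$
\begin{aligned}
R(h)&=(1-\alpha)P_{\mathcal T,0}(h)+\alpha\big(1-P_{\mathcal T,1}(h)\big)\\
&=\alpha-P_{\mathcal T}(h)+2(1-\alpha)P_{\mathcal T,0}(h).
\end{aligned}\tag{1}
$$

Throughout, $\mathcal H$ consists of all open and closed halfspaces, together with $\emptyset$ and $\mathbb R^d$.

**Definition 2.1.** A problem is *separable* if some $h^*\in\mathcal H$ has $P_{\mathcal S}(h^*)=P_{\mathcal T,0}(h^*)=0$ and $P_{\mathcal T,1}(h^*)=1$.

Write $\hat\beta(h)=|S\cap h|/n$, $\hat\alpha(h)=|T\cap h|/n$ and $\hat\mu(h)=|T_0\cap h|/n$. By the standard VC bound, with probability at least $1-\delta$ these are within

$$\eta=C_0\sqrt{(d+\ln(1/\delta))/n}\tag{2}$$

of $P_{\mathcal S}(h)$, $P_{\mathcal T}(h)$ and $(1-\alpha)P_{\mathcal T,0}(h)$, respectively, for all $h\in\mathcal H$. Here $C_0$ is an absolute constant.

### 2.1 ASSUMPTIONS THAT ARE KNOWN TO SUFFICE

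**Scarcity-of-Unicorns.** Anonymous [2023] bounds the divergence

$$d_{\mathcal H,\beta}=\sup_{h\in\mathcal H:\,P_{\mathcal S}(h)\le\beta}2\,|P_{\mathcal S}(h)-P_{\mathcal T,0}(h)|.$$

For separable problems, a version of its constrained rule is

$$\max_{h\in\mathcal H}\hat\alpha(h)\quad\text{s.t.}\quad\hat\beta(h)=0.\tag{3}$$

On the event above, a solution has $P_{\mathcal S}(h)\le\eta$ and $P_{\mathcal T}(h)\ge\alpha-2\eta$. By (1), its risk is at most $4\eta+d_{\mathcal H,\beta}$ for every $\beta\ge\eta$.

Ben-David and Urner [2012] and Mansouri and Ben-David [2025] obtain statistical bounds from probability ratios over restricted families of sets. Chaudhari et al. [2026] analyze constrained learning in a linear-Gaussian model.

**Bounded density ratio.** Suppose $P_{\mathcal T,0}(E)\le(1+\kappa)P_{\mathcal S}(E)$ for every measurable $E$. After reweighting the samples, the labels "source" and "target" are those of $h^*$ under Massart noise. The algorithms of Diakonikolas et al. [2019, 2021] and Chen et al. [2020] then yield risk $(1-\alpha)\kappa+\varepsilon$. Their analyses use the fact that a pointwise noise bound survives conditioning and reweighting. A bound on halfspaces alone does not. The efficient learner of Lee et al. [2026], for a related positive-only problem, also assumes a bound on all measurable events.

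## 3 AN ASSUMPTION ON HALFSPACE EVENTS AND AN ERROR BOUND

**Assumption 3.1.** For some $\kappa,\xi\ge0$ and every $h\in\mathcal H$,

$$P_{\mathcal T,0}(h)\le(1+\kappa)P_{\mathcal S}(h)+\xi.$$

This holds, in particular, when $d_{\mathcal H,\beta}\le2(\kappa\beta+\xi)$ for all $\beta$. It can be exponentially weaker than a density ratio bound.

**Example 3.2.** Let $P_{\mathcal S}$ be uniform on a convex body $K=-K$, and let $P_{\mathcal T,0}$ be uniform on $K/(1+\kappa)$. The density ratio is $(1+\kappa)^d$, but Assumption 3.1 holds with $\xi=0$.

Indeed, halfspaces that miss the origin do not gain mass. The marginals of $P_{\mathcal S}$ have even log-concave densities, so $G(\theta)=P_{\mathcal S}(0\le u\cdot x\le\theta)$ is concave for $\theta\ge0$. Hence $\{u\cdot x\le\theta\}$ has shifted mass $\frac12+G((1+\kappa)\theta)\le(1+\kappa)(\frac12+G(\theta))$.

For a rational accuracy parameter $\varepsilon\in(0,1)$, set

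$$D=d+1,\qquad \ell=\lceil\log_2n\rceil,\qquad M=17D^4\ell/\varepsilon.$$

**Theorem 3.3.** *Consider a separable problem on $\mathbb Q^d$ that satisfies Assumption 3.1, and suppose $\xi+2\eta\le\varepsilon/M$. Given only $S$, $T$ and $\varepsilon$, Algorithm 1 runs in expected time polynomial in its input length. With probability at least $1-\delta$, it returns a halfspace $\hat h$ with*

$$P_{\mathcal S}(\hat h)\le\eta\qquad\text{and}\qquad R(\hat h)\le(1-\alpha)\kappa+3\varepsilon.$$

The proof is in Appendix A.

**Takeaways from Theorem 3.3.** For constant $\delta$, it suffices to have $\tilde O(d^9/\varepsilon^4)$ samples and $\xi$ of order $\varepsilon^2/d^4$, up to logarithms. Neither bound depends on a margin or on the bit length of the data. Taking $\kappa=0$ shows that an inverse-polynomial discrepancy on halfspaces is harmless, even when $P_{\mathcal S}$ and $P_{\mathcal T,0}$ are mutually singular. The theorem also applies after any explicit feature map.

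## 4 PROCUT: A PROJECTIVE CUTTING-PLANE METHOD FOR NOVEL CLASS DETECTION

Append a coordinate $1$ to each data point, and write $h_w=\{x:w\cdot x\ge0\}$ for $w\in\mathbb R^D$. We search for $w$ with the ellipsoid method.

Suppose the current $h_w$ contains no source point. Rescale every unflagged point to

$$y(x)=x/|w\cdot x|.$$

The key observation is that this is a projective transformation on a region containing the *entire* source sample. Halfspaces in the new coordinates therefore come from halfspaces in the old ones, with the same source mass. So the assumption survives this particular rescaling.

Integrating the assumption over parallel halfspaces compares the means of the two samples, and their difference gives a cut. The additive slack could spoil this comparison through a few distant points. We show that few background points are distant. If many target points are distant, then nearly all of them are novel, and a point deep among them gives a cut instead.

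> **Algorithm 1: ProCut**
>
> Run the ellipsoid method (Appendix A.1), answering each query $w$ with a vector $q$ as follows.
>
> 1. If $w\cdot x\ge0$ for some $x\in S$, answer $q=-x$.
> 2. Otherwise record $h_w$, and let $Z=\{\frac1n\sum_{x\in S}c_x\,y(x):|c_x|\le1\}$.
> 3. By linear programming, split $T\setminus h_w$ into the *near* points $N$, for which $y(x)\in MZ$, and the remaining *far* points $F$.
> 4. If $|F|\ge\varepsilon n$, answer with the point $q$ that Lemma A.1 computes from $y(F)$.
> 5. Otherwise answer $q=\frac1{|N|}\sum_{x\in N}y(x)-\frac1n\sum_{x\in S}y(x)$. Stop early if $N$ is empty or $q=0$.
>
> Return the recorded halfspace with the largest $\hat\alpha$, or $\emptyset$ if none was recorded.

The algorithm approximates (3) in the following worst-case sense.

**Theorem 4.1.** *Suppose some halfspace contains $T_1$ and misses $S\cup T_0$. Suppose also that, for some $b\in[0,1]$,*

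$$\hat\mu(h)\le b\,\hat\beta(h)+\varepsilon/M\qquad\text{for all }h\in\mathcal H.\tag{4}$$

*Then Algorithm 1 returns $\hat h$ with $\hat\beta(\hat h)=0$ and $\hat\alpha(\hat h)\ge1-b-2\varepsilon$.*

Several ingredients come from learning with label noise: outlier removal [Blum et al., 1998], cutting planes [Chen et al., 2020], and weighting by inverse margin [Chandrasekaran et al., 2024; Diakonikolas and Zarifis, 2024]. What we add is the projective argument and the treatment of far points, which together remove the need for any pointwise bound.

## 5 SHIFT IN COMMON EVENTS MAKES DETECTION HARD

Assumption 3.1 concerns all halfspaces, whereas rule (3) needs only the rare ones. We now give evidence that this difference is inherent.

A statistical query (SQ) algorithm chooses functions $f:\mathbb R^d\to[-1,1]$ adaptively. For each one it receives the mean under $P_{\mathcal S}$ or $P_{\mathcal T}$, up to an adversarial error called the tolerance. Its computation is unrestricted, and it may output any measurable classifier.

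**Theorem 5.1.** *Fix an integer $c\ge8$ and $\gamma\in(0,1/4]$. For all large $d$ there are $\alpha,\beta\ge d^{-1/c}$ and separable problems with mixture proportion $\alpha$, indexed by unit vectors $v$, such that:*

1. *Every $h\in\mathcal H$ with $P_{\mathcal S}(h)\le\beta$ satisfies $|P_{\mathcal T,0}(h)-P_{\mathcal S}(h)|\le d^{-c}P_{\mathcal S}(h)$.*
2. *Assumption 3.1 holds with $\xi=0$ and $\kappa=(1+4\gamma)\alpha$.*
3. *For uniformly random $v$ and suitable oracle answers, every algorithm making at most $d^c$ queries of tolerance $d^{-c}$ has risk at least $(1-o(1))\alpha$ with probability $1-o(1)$.*

*Either one of $\alpha$ and $\beta$ can be taken to be a positive constant independent of $d$.*

The proof is in Appendix B.

**Takeaways from Theorem 5.1.** On these problems, rule (3) has risk $O(\eta)$ once $\eta\le\beta$. Efficient SQ algorithms do essentially no better than the empty classifier, whose risk is $\alpha$. Because $c$ is arbitrary, no polynomial bound on the stability of rare events closes this gap. Because $\gamma$ is arbitrary, SQ algorithms cannot improve the coefficient of $(1-\alpha)\kappa$ in Theorem 3.3.

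**The construction.** The novel class is the tail of a narrow Gaussian in a hidden direction. We delete that tail from the source and repair the low-order moments elsewhere. This follows the moment-matching method of Diakonikolas et al. [2017], which Diakonikolas et al. [2022a] and Nasser and Tiegel [2022] apply to Massart noise. Diakonikolas et al. [2022b] give a cryptographic counterpart.

On its own, such a repair changes the mass of rare halfspaces that are tilted against the hidden direction. Our new ingredient is a second, much wider component of the background. It makes every halfspace that the repair affects appreciably into a common event.

## 6 DISCUSSION, LIMITATIONS AND FUTURE WORK

The two restrictions in Scarcity-of-Unicorns have different computational consequences. Passing from all events to halfspaces preserves the known polynomial-time error. Passing further to rare halfspaces can destroy every nontrivial guarantee for efficient SQ algorithms.

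Our results are theoretical and cover separable problems only. The exponents in Theorem 3.3 are not optimized and are too large for direct use. The two bounds are also stated in different models: the algorithm works on rational samples, while the lower bound concerns SQ access to real-valued distributions. A cryptographic version of Theorem 5.1 would be valuable. We leave open whether efficient detection is possible when $\alpha$ and $\beta$ are both constant and $d_{\mathcal H,\beta}$ is inverse-polynomially small.

## A PROOFS FOR THE ALGORITHM

### A.1 TWO STANDARD TOOLS

**The ellipsoid method** [Grötschel et al., 1988, Theorem 3.2.1]. Given an integer $\Lambda$, the central-cut method makes $\mathrm{poly}(D,\Lambda)$ rational queries $w$ of polynomial bit length. It receives a nonzero rational vector $q$ for each, and runs in polynomial time. When it ends, no ball of radius $2^{-\Lambda}$ inside the unit ball lies in all the sets $\{u:q\cdot u\ge q\cdot w\}$.

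We apply it to the cone

$$\mathcal K=\{u:\ u\cdot x<0\text{ on }S\cup T_0,\ \ u\cdot x>0\text{ on }T_1\}.$$

This cone is nonempty, because finite sets separated by a halfspace can be separated strictly. The same system with right-hand sides $-1$ and $1$ then has a solution of polynomial bit length. Hence $\mathcal K$ contains a ball of radius $2^{-\Lambda}$ inside the unit ball, where $\Lambda$ is a fixed polynomial in the input length. Algorithm 1 uses this $\Lambda$.

**Deep points.** We use random Tverberg partitions, as in Har-Peled and Zhou [2021], and include the proof.

**Lemma A.1.** *Given $1\le m\le n$ rational points in a $d$-dimensional affine space, one can find in expected polynomial time a point $q$ lying in the convex hull of each of $k\ge m/(8D^2\ell)$ disjoint sublists.*

*Proof.* Put $k=\max\{1,\lfloor m/(4D^2\ell)\rfloor\}$. The case $k=1$ is trivial. Otherwise color the points independently and uniformly with $k$ colors. Search by linear programming for a point common to the convex hulls of all color classes, and repeat until one exists.

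By the centerpoint theorem, there is a point $p$ such that every closed halfspace containing $p$ contains at least $m/D$ of the points. If $p$ is outside the hull of a color class, one of these halfspaces misses that class. By Sauer's lemma, halfspaces cut out at most $(m+1)^D\le n^{2D}$ subsets. A trial therefore fails with probability at most

$$k\,n^{2D}e^{-m/(Dk)}\le n^{1+2D-4D}\le\tfrac12.\qquad\square$$

All other steps of Algorithm 1 are rational arithmetic or linear programs of polynomial size. Its expected running time is therefore polynomial.

### A.2 PROOF OF THEOREM 4.1

Call a query $w$ *good* if $\hat\beta(h_w)=0$ and $\hat\alpha(h_w)\ge1-b-2\varepsilon$. We show that every query that is not good receives an answer with

$$q\cdot u>0\ge q\cdot w\qquad\text{for all }u\in\mathcal K.\tag{5}$$

Such an answer is nonzero and retains all of $\mathcal K$. By Appendix A.1, this cannot happen at every query. So a good query is recorded, which proves the theorem.

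The answer in step 1 clearly satisfies (5). Assume from now on that $w\cdot x<0$ on $S$.

**The assumption survives rescaling.** If $w\cdot x<0$, then for all $u\in\mathbb R^D$ and $t\in\mathbb R$,

$$u\cdot y(x)>t\iff(u+tw)\cdot x>0.$$

The right side defines a member of $\mathcal H$, and the equivalence holds at every source point. Thus (4) gives

$$\frac{|\{x\in T_0\setminus h_w:u\cdot y(x)>t\}|}{n}\le b\,\frac{|\{x\in S:u\cdot y(x)>t\}|}{n}+\frac{\varepsilon}{M}.\tag{6}$$

**Few background points are far.** The set $Z$ is compact, convex and symmetric, and

$$\max_{z\in Z}u\cdot z=\frac1n\sum_{x\in S}|u\cdot y(x)|.\tag{7}$$

Choose a basis $z_1,\dots,z_j\in Z$ of $\operatorname{span}Z$ of maximal volume, known as an Auerbach basis or barycentric spanner [Awerbuch and Kleinberg, 2004]. Let $u_1,\dots,u_j\in\mathbb R^D$ represent its coordinate functionals. By Cramer's rule, $|u_i\cdot z|\le1$ on $Z$. Let $u_{j+1},\dots,u_D$ be a basis of $(\operatorname{span}Z)^\perp$.

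Suppose $|u_i\cdot y|\le M/D$ for all $i\le j$ and $u_i\cdot y=0$ for all $i>j$. Then $y=\sum_{i\le j}(u_i\cdot y)z_i\in MZ$. Every far point therefore violates one of these $D$ conditions.

By (7) and Markov's inequality, each condition is violated by at most a $D/M$ fraction of $S$. Applying (6) to $u_i$ and $-u_i$, and summing over $i$, gives

$$\frac{|F\cap T_0|}{n}\le\frac{D^2}{M}+\frac{2D\varepsilon}{M}\le\frac{2D^2}{M}<\frac{\varepsilon}{8D^2\ell}.\tag{8}$$

**The answer in step 4.** All points of $y(F)$ lie in the affine hyperplane $w\cdot y=-1$, so $q\cdot w=-1$. Since $|F|\ge\varepsilon n$, Lemma A.1 and (8) give more than $|F\cap T_0|$ disjoint sublists. One of them consists entirely of points from $T_1$. As $q$ lies in its convex hull, $q\cdot u>0$ for every $u\in\mathcal K$.

**The answer in step 5.** Here $|F|<\varepsilon n$ and $w$ is not good, so $|N|>(b+\varepsilon)n$.

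Fix $u\in\mathcal K$ and set $r(x)=-u\cdot y(x)$. This is positive on $S$ and on $N\cap T_0$, and negative on $N\cap T_1$. Let $\bar r>0$ be its mean on $S$. By (7), $r\le M\bar r$ on $N$. Integrating (6),

$$
\begin{aligned}
\frac1n\sum_{x\in N}r(x)&\le\int_0^{M\bar r}\frac{|\{x\in N\cap T_0:r(x)>t\}|}{n}\,dt\\
&\le b\bar r+\frac{\varepsilon}{M}\,M\bar r\\
&<\frac{|N|}{n}\,\bar r.
\end{aligned}
$$

Hence $q\cdot u=\bar r-\frac1{|N|}\sum_{x\in N}r(x)>0$. Both means defining $q$ lie in $w\cdot y=-1$, so $q\cdot w=0$. This proves (5). $\square$

### A.3 PROOF OF THEOREM 3.3

Work on the event accompanying (2). Almost surely, $h^*$ contains $T_1$ and misses $S\cup T_0$. Put $b=(1-\alpha)(1+\kappa)$, so that $\alpha+b-1=(1-\alpha)\kappa$.

The output always has $\hat\beta(\hat h)=0$. Therefore $P_{\mathcal S}(\hat h)\le\eta$ and $(1-\alpha)P_{\mathcal T,0}(\hat h)\le b\eta+\xi$.

If $b>1$, then since $\eta\le1$,

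$$R(\hat h)\le\alpha+b\eta+\xi\le(1-\alpha)\kappa+\eta+\xi.$$

If $b\le1$, Assumption 3.1 gives $\hat\mu(h)\le b\hat\beta(h)+\xi+2\eta$ for every $h\in\mathcal H$. Theorem 4.1 then yields $P_{\mathcal T}(\hat h)\ge1-b-2\varepsilon-\eta$. By (1),

$$R(\hat h)\le(1-\alpha)\kappa+2\varepsilon+3\eta+2\xi.$$

In both cases the claim follows from $3\eta+2\xi\le2\varepsilon/M\le\varepsilon$. $\square$

## B PROOF OF THEOREM 5.1

Here points lie in $\mathbb R^d$, with no appended coordinate. Let $\varphi_\rho$ be the density of $\mathcal N(0,\rho^2)$, let $\bar\Phi$ be the standard Gaussian upper tail, and let $\mathcal N_\rho=\mathcal N(0,\rho^2I_d)$.

For an integrable function $A$ on $\mathbb R$, write $[A]_\rho$ for the product of the possibly signed density $A$ along $v$ with $\mathcal N(0,\rho^2I)$ on $v^\perp$.

### B.1 THE CONSTRUCTION

Set $k=16c$. For any $m_0,\dots,m_{k-1}$ there is a function $e$, supported on $[-1,1]$, with

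$$\int t^je(t)\,dt=m_j\quad(j<k),\qquad \sup|e|\le C_k\max_j|m_j|.$$

Indeed, the Gram matrix of the monomials on $[-1,1]$ is invertible, so a polynomial of degree below $k$ works. Call $e$ the *correction* with these moments.

**The wide component.** Choose $z\ge4$ so large that the correction $e_0$ with moments $\int_{|t|>z}t^j\varphi_1$ has $\sup|e_0|\le\varphi_1(1)$. Put

$$A=\varphi_1\mathbf 1_{[-z,z]}+e_0.$$

Then $0\le A\le2\varphi_1$, and $A$ has the same moments of order below $k$ as $\varphi_1$.

**The narrow component.** For $0<\tau\le1$ and $0<\rho\le1/2$, let $a=\bar\Phi(z/\rho)$ and let $U$ be the uniform density on $[z-2\tau,z-\tau]$. Let $e$ be the correction with moments

$$m_j=\frac1a\int_z^\infty t^j\varphi_\rho-\int t^jU-\int_{|t|>1}t^j\varphi_\rho.$$

As $\rho\to0$, we have $m_j\to z^j-\int t^jU$, and this limit tends to zero with $\tau$. Fix $\tau$ so that $\sup|e|\le\gamma^2/40$ for all sufficiently small $\rho$. Define

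$$s=U-\varphi_\rho\mathbf 1_{[-1,1]}+e,\qquad B=\frac{\varphi_\rho\mathbf 1_{(-\infty,z]}+as}{1-a}.$$

The function $s$ is supported on $[-z+\tau,z-\tau]$ and has $\int|s|\le3$. Its moments of order $j<k$ equal $\frac1a\int_z^\infty t^j\varphi_\rho-\int t^j\varphi_\rho$. Hence $B$ has the same moments of order below $k$ as $\varphi_\rho$.

On the support of $s$, we have $|s|\le\varphi_\rho+1/\tau+1$ and $\varphi_\rho\ge(2\pi)^{-1/2}e^{-(z-\tau)^2/2\rho^2}$. Since $a\le e^{-z^2/2\rho^2}$, the ratio $a|s|/\varphi_\rho$ tends to zero uniformly as $\rho\to0$. So $0\le B\le2\varphi_\rho$ for small $\rho$.

Fix $\rho_0\le1/(3c)$ so that these conclusions, together with $a\le\gamma/4$, hold for all $\rho\le\rho_0$. The constants $z,\tau,\rho_0$ depend only on $c$ and $\gamma$.

**The problem.** Set $\alpha=(1-\gamma)a$, $h^*=\{v\cdot x>z\}$, and

$$P_{\mathcal T}=\gamma[A]_1+(1-\gamma)\mathcal N_\rho,\qquad P_{\mathcal S}=\frac{\gamma[A]_1+(1-\gamma)(1-a)[B]_\rho}{1-\alpha}.$$

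Let $P_{\mathcal T,1}$ and $P_{\mathcal T,0}$ be $P_{\mathcal T}$ conditioned on $h^*$ and on its complement. The problem is separable with mixture proportion $\alpha$, and

$$P_{\mathcal S}-P_{\mathcal T,0}=\frac{\alpha}{1-\alpha}[s]_\rho.\tag{9}$$

Finally, put

$$p=\bar\Phi(z-\tau)-\bar\Phi(z),\qquad y_0=3\rho\sqrt{c\ln d},\qquad\beta=\gamma p\,\bar\Phi(y_0).$$

There are two choices of $\rho$:

- If $\rho=\rho_0$, then $\alpha$ is constant and $\beta\ge d^{-1/(2c)-o(1)}$.
- If $\rho=z\sqrt{c/\ln d}$, then $\beta$ is constant and $\alpha=d^{-1/(2c)-o(1)}$.

In both cases $\rho\le\rho_0$ and $\alpha,\beta\ge d^{-1/c}$ for large $d$.

### B.2 THE SHIFT ON HALFSPACES

**Lemma B.1.** *Let $g\ge0$ be integrable and supported on $[-t_0,t_0]$, where $1\le t_0<z$. For every $h\in\mathcal H$ there is $y\in[-\infty,\infty]$ with*

$$[g]_\rho(h)\le\bar\Phi(y/\rho)\int g,\qquad[A]_1(h)\ge\big(\bar\Phi(t_0)-\bar\Phi(z)\big)\bar\Phi(y).$$

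*Proof.* For $\emptyset$ and $\mathbb R^d$ take $y=\infty$ and $y=-\infty$. Otherwise, up to a null set, $h=\{u\cdot x>\theta\}$ for a unit vector $u=u_1v+u_2v'$. Here $v'\perp v$ is a unit vector and $u_2\ge0$.

If $u_2>0$, take $y=(\theta-|u_1|t_0)/u_2$. Under $[g]_\rho$ we always have $u_1(v\cdot x)\le|u_1|t_0$, so membership in $h$ requires $v'\cdot x>y$. Under $[A]_1$, we have $u_1(v\cdot x)\ge|u_1|t_0$ with probability at least $\bar\Phi(t_0)-\bar\Phi(z)$. In that case the independent event $v'\cdot x>y$ implies membership in $h$.

If $u_2=0$, take $y=\infty$ when $\theta\ge t_0$, and $y=-\infty$ otherwise. $\square$

**Proof of part 1.** Apply the lemma to $|s|$ with $t_0=z-\tau$. We have $P_{\mathcal S}(h)\ge\gamma p\,\bar\Phi(y)$, so $P_{\mathcal S}(h)\le\beta$ forces $y\ge y_0$.

The function $e^{t^2/2}\bar\Phi(t)$ is decreasing, and $y_0^2(\rho^{-2}-1)/2\ge2c\ln d$. Hence $\bar\Phi(y/\rho)\le d^{-2c}\bar\Phi(y)$. By (9), for large $d$,

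$$|P_{\mathcal S}(h)-P_{\mathcal T,0}(h)|\le3\bar\Phi(y/\rho)\le\frac{3d^{-2c}}{\gamma p}P_{\mathcal S}(h)\le d^{-c}P_{\mathcal S}(h).$$

**Proof of part 2.** Apply the lemma to $|e|$ with $t_0=1$. We have $\int|e|\le\gamma^2/20$ and $\bar\Phi(1)-\bar\Phi(z)\ge1/10$. Also $\bar\Phi(y/\rho)\le2\bar\Phi(y)$ for every $y$. Thus

$$[\,|e|\,]_\rho(h)\le\gamma^2[A]_1(h)\le\gamma(1-\alpha)P_{\mathcal T,0}(h).$$

The definition of $P_{\mathcal T,0}$ also gives $[\varphi_\rho\mathbf 1_{[-1,1]}]_\rho(h)\le\frac{1-\alpha}{1-\gamma}P_{\mathcal T,0}(h)$. Since $U\ge0$, equation (9) yields

$$P_{\mathcal T,0}(h)-P_{\mathcal S}(h)\le\alpha\Big(\frac1{1-\gamma}+\gamma\Big)P_{\mathcal T,0}(h)\le(1+3\gamma)\alpha\,P_{\mathcal T,0}(h).$$

As $\alpha\le\gamma/4$, this implies $P_{\mathcal T,0}(h)\le\big(1+(1+4\gamma)\alpha\big)P_{\mathcal S}(h)$.

### B.3 THE QUERY LOWER BOUND

We use a form of the correlation bound of Diakonikolas et al. [2017].

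**Lemma B.2.** *Let $j\ge1$, and let $g:\mathbb R\to[-1,1]$ be orthogonal under $\varphi_1$ to all polynomials of degree below $j$. For every $f:\mathbb R^d\to[-1,1]$ and a uniformly random unit vector $v$,*

$$\mathbb E_v\big|\mathbb E_{x\sim\mathcal N_1}f(x)g(v\cdot x)\big|\le(j/d)^{j/4}.$$

*Proof.* Write $g_v(x)=g(v\cdot x)$, and let $\hat g_i$ be the orthonormal Hermite coefficients of $g$. In $L^2(\mathcal N_1)$,

$$|\langle g_v,g_{v'}\rangle|=\Big|\sum_{i\ge j}\hat g_i^{\,2}(v\cdot v')^i\Big|\le|v\cdot v'|^j.$$

Let $\sigma_v$ be the sign of $\langle f,g_v\rangle$. For an independent copy $v'$ of $v$, Cauchy–Schwarz gives

$$\mathbb E_v|\langle f,g_v\rangle|\le\|\mathbb E_v\sigma_vg_v\|\le\big(\mathbb E|v\cdot v'|^j\big)^{1/2}\le\big(\mathbb E(v\cdot v')^{2j}\big)^{1/4}.$$

The last expectation is at most $(2j-1)!!/d^j\le(j/d)^j$. $\square$

**Proof of part 3.** Form reference distributions from $P_{\mathcal S}$ and $P_{\mathcal T}$ by replacing $[A]_1$ with $\mathcal N_1$ and $[B]_\rho$ with $\mathcal N_\rho$. These do not depend on $v$. The oracle returns the reference mean whenever it is within tolerance, and the true mean otherwise.

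Fix the algorithm's random bits, and consider the run in which it receives only reference answers. Its queries and its output $h$ do not depend on $v$.

Apply Lemma B.2 with $j=k$ to $A/\varphi_1-1$ and, after rescaling, to $B/\varphi_\rho-1$. Each reference answer has expected error at most $(k/d)^{4c}$. By Markov's inequality and a union bound, all the answers are within $d^{-c}$ except with probability $O(d^{-2c})$. Outside that event, the actual run also outputs $h$.

Next apply the lemma with $j=1$ to $g(t)=\mathbf 1\{t>z/\rho\}-a$, again after rescaling. Since $a\ge\alpha\ge d^{-1/8}$,

$$\mathbb E_v|P_{\mathcal T,1}(h)-\mathcal N_\rho(h)|\le d^{-1/4}/a\le d^{-1/8}.$$

So with probability at least $1-d^{-1/16}$, we have $P_{\mathcal T,1}(h)\le\mathcal N_\rho(h)+d^{-1/16}$. We also have $P_{\mathcal T}(h)\ge(1-\gamma)\mathcal N_\rho(h)\ge2\alpha\,\mathcal N_\rho(h)$. Therefore

$$R(h)=\alpha+P_{\mathcal T}(h)-2\alpha P_{\mathcal T,1}(h)\ge\big(1-2d^{-1/16}\big)\alpha.$$

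Averaging over the random bits completes the proof. $\square$
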